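# Exploiting an imperfect opponent

Claude

*Autonomous unpublished manuscript*

### How much better can a quantum player do?

**Abstract.** Scholten, Westerbaan and Samardjiska showed that quantum moves are useless against a perfect classical opponent, but can amplify the mistakes of an imperfect one. We bound how much can be gained. Our opponent's replies are drawn independently for each situation, from known distributions. A player may query these replies, in superposition if she is quantum, and only queries are counted.

We prove two simulation theorems. In every finite injective combinatorial game with $k$ rounds, a classical player with $O(k^3q^2\eta^{-2}\log^2(3/\delta))$ queries wins as often as a quantum player with $q$ queries, up to a factor $1+\eta$ and an additive error $\delta$. In every game whose score is a sum of nonnegative terms, each depending on one reply, a classical player with $q^2$ queries obtains an $\Omega(1/\log^2 2q)$ fraction of the expected quantum score. The second theorem allows hidden information and an arbitrary set of plans.

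Consequently, statistical soundness of the multi-round Fiat–Shamir transform, with whole transcripts hashed, carries over from the classical to the quantum random oracle model. Moreover, for nonnegative additive optimization over a random oracle, query speedups beyond Grover's can improve the objective by at most a polylogarithmic factor.

## 1 Introduction

Nobody plays chess perfectly, so a good player looks for lines in which the opponent goes wrong. A quantum player can try many lines in superposition. Scholten, Westerbaan and Samardjiska [SWS26] showed that this achieves nothing against perfect play. They also showed that, under their most permissive rules, a single mistake anywhere in the superposition can be turned into a certain win.

The unitary that does so depends on the superposition, and hence on the replies of the opponent. It presupposes that the mistake has been located, and the stricter rules of [SWS26] forbid it. This leaves open how much better a quantum player is at *finding* mistakes. A fair comparison should meet three requirements:

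1. The mistakes should be unknown in advance. The player knows only their probabilities.
2. The player's own operations should be unrestricted, but she should learn about the replies only by consulting the opponent.
3. A classical player should have the same right to consult the opponent and to take moves back.

We therefore treat the opponent's strategy as a random oracle and count queries.

Grover's algorithm [Gro96] suggests a quadratic advantage, but the advantage can be far larger. Yamakawa and Zhandry [YZ24] gave a search problem over a random oracle that takes polynomially many quantum queries and exponentially many classical ones. We show that no such advantage occurs in two broad classes of games. The first contains all games that are quantizable in the sense of [SWS26]. The second contains the Yamakawa–Zhandry problem itself once partial credit is given, and there our statement holds up to a logarithmic factor in the score.

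**Related work.** For decision problems on random inputs, quantum speedups are at most polynomial. This was conjectured in [AA14], proved by Turturean (see [BDST26b]) and strengthened in [CKT26]. These results estimate acceptance probabilities. They do not find a good solution among exponentially many, and by [YZ24] this cannot be done in general.

For search problems whose solutions are checked with $k$ queries, the lifting theorem of [YZ21] turns a $q$-query quantum algorithm into a $k$-query classical one. It loses a factor $(2q+1)^{2k}$ in success probability. Cojocaru et al. [CGLS25] reduce the loss to $2^{2k}\binom{q+k}{k}^2$, with a $k$-query quantum algorithm as the target. Even for $k=1$ these losses are of order $q^2$. Repetition need not recover them, since all runs share one oracle.

For the $k$-round Fiat–Shamir transform, Don, Fehr and Majenz [DFM20] lose a factor $O(q)^{2k}$ relative to the interactive protocol. Chiesa, Manohar and Spooner [CMS19] obtain a quadratic loss assuming round-by-round soundness. Holmgren [Hol19] showed that this assumption is equivalent to state-restoration soundness, and that it does not follow from security in the classical random oracle model.

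Decoded quantum interferometry [JSW+25] applies ideas related to [YZ24] to approximate optimization. Kramer et al. [KGJ+26] prove, in an oracle model close to ours, that it beats every classical algorithm with polynomially many queries by a constant factor. We know of no earlier polylogarithmic upper bound on such gaps for arbitrary feasible sets.

Our proofs use the hybrid argument [BBBV97] and the measure-and-reprogram expansion [DFM20]. Treating heavily queried points classically is a familiar idea; see for instance [BDST26a]. The discounted search in Section 3 is in the spirit of Gittins indices [Git79]. The count of rank-decreasing steps in Section 4 is modelled on mistake bounds in online learning [Lit88].

**Our contribution.** For injective games, Theorem 4 matches the winning probability of a quantum player with roughly $q^2$ classical queries. The overhead is polynomial in the number of rounds, and the bound remains meaningful for exponentially small probabilities. Proposition 5 shows that a quadratic saving is available in every such game.

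Theorem 10 concerns nonnegative additive scores, with no assumption on the set of plans. It replaces the factor $q^2$ of the lifting theorems by $O(\log^2 2q)$, in exchange for $q^2$ classical queries. If the score counts mistakes, the factor is $O(\log 2q)$. Thus the exponential advantage of [YZ24] depends on asking for a solution whose score is within a logarithmic factor of the quantum one.

Both theorems assume independent replies and put no limit on computation between queries.

**Organization of the paper.** Section 2 defines imperfect opponents. Section 3 treats injective games, and Section 4 additive scores. Section 5 gives applications, and Section 6 lists what remains open.

## 2 Formal approach to imperfect opponents

We call the player $X$ and her opponent $O$.

**Definition 1.** An **imperfect opponent** consists of a finite set $\mathcal X$ of **situations** and, for each $x\in\mathcal X$, a distribution $\mu_x$ on a finite set of **replies**. Its **book** is the random function $H$ whose values $H(x)\sim\mu_x$ are independent.

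The book is drawn once, so an opponent who is shown the same situation twice repeats its reply. The player knows all $\mu_x$, but not $H$.

**Definition 2.** A **classical player** with $Q$ queries adaptively reads at most $Q$ values of $H$ and gives an output. A **quantum player** with $q\ge1$ queries measures the state
$$A_qO_H\cdots A_1O_H\,\psi_0,\qquad\text{where }O_H|x,a\rangle=|x,a\oplus H(x)\rangle .$$
The unit vector $\psi_0$, the unitaries $A_t$ and the projective measurement $\{\Pi_z\}$ do not depend on $H$, and may use any finite workspace.

Let $P_x$ project onto the states that query $x$. Let $R^H_t=A_qO_H\cdots A_{t+1}O_H$ be the evolution that remains after $t$ queries. For books $H,H'$ and a vector $\varphi$, telescoping gives
$$R_t^H\varphi=R_t^{H'}\varphi+\sum_{\tau=t+1}^qR_\tau^HA_\tau(O_H-O_{H'})\varphi_\tau .\tag{1}$$
Here $\varphi_\tau$ is the state just before query $\tau$ in the run on $H'$ with $\varphi_{t+1}=\varphi$. The identity also holds if the query unitary varies with $\tau$.

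## 3 Injective games

A combinatorial game is injective if distinct valid moves never lead to the same position [SWS26]. Cutting it off at finished positions leaves a tree with root $0$. If a line ends with a move of $X$, we append a forced reply.

From now on a *position* is a vertex where $X$ is to move, or a leaf. Its children are its *moves*, and these are the situations of $O$. We identify the reply $H(x)$ with the position it leads to. Other players and dice can be merged into $O$, provided their choices are part of the book.

The *level* of a position, and of its moves, is the number of replies that precede it. Let $k\ge1$ bound the number of replies in a line.

**Definition 3.** A position is **consistent** if all replies on the line leading to it agree with $H$. Fix a set $\mathcal W$ of winning positions. Then $\mathrm{win}_Q(q)$ and $\mathrm{win}_C(Q)$ denote the best probability of outputting a consistent position in $\mathcal W$, for quantum and classical players respectively.

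This covers playing in superposition with takebacks. Swapping $|x\rangle$ with $|H(x)\rangle$ for every $x$ performs the opponent's move, and swapping again takes it back. The swap can be built from two queries.

**Theorem 4.** *For every finite injective game, every imperfect opponent and all $\eta,\delta\in(0,1]$,*
$$\mathrm{win}_Q(q)\le(1+\eta)\,\mathrm{win}_C(Q)+\delta,\qquad Q=\left\lceil\frac{360\,k^3(2q+1)^2\ln^2(3/\delta)}{\eta^2}\right\rceil .$$

The converse uses quantum backtracking, and is proved in Appendix A.

**Proposition 5.** *In the same setting, for every $Q\ge1$ we have $\mathrm{win}_Q(q)\ge\mathrm{win}_C(Q)-\delta$ for some $q\le\delta^{-1}\sqrt Q\cdot\mathrm{poly}(k,\log(2Q/\delta))$.*

### 3.1 Searching the heavy moves

Fix a target set $A$ of positions, and thresholds $\varepsilon(g)>0$ that do not decrease along any line. Working up from the leaves, we define events $E_g$ and $E_x$, with probabilities $p(g)$ and $p(x)$:

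- For a move $x$ of $g$, the event $E_x$ is that $E_{H(x)}$ holds. The move is **heavy** if $p(x)\ge\varepsilon(g)$, and **light** otherwise.
- If $g\in A$, then $E_g$ is certain. Otherwise $E_g$ is the union of the $E_x$ over the heavy moves $x$ of $g$.

The **block** of $x$ is the part of $H$ at $x$ and below it. The event $E_x$ depends only on this block, and blocks of the same level are independent.

The **heavy search** from $g$ is the depth-first search that queries only heavy moves, in a fixed order, and stops on reaching $A$. It succeeds exactly when $E_g$ holds. Let $T$ be its number of queries, and put
$$t(g)=\mathbb E[T],\qquad D(g)=\mathbb E[T\,1_{E_g}].$$

**Lemma 6.** *We have $t(g)\le k\,p(g)/\varepsilon(g)$. If $t\le\tau$ at $g$ and at all positions below it, then $D(g)\le k(\tau+1)p(g)$. Both claims remain true if only the first $j$ heavy moves of $g$ are used.*

*Proof.* Fix a level. Whether the search queries a move $x$ of that level is independent of the block of $x$. If it queries $x$ and $E_x$ holds, the search ends below $x$. These events are disjoint, so
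$$\sum_x\Pr[x\text{ is queried}]\,p(x)\le p(g).$$
Every queried move has $p(x)\ge\varepsilon(g)$. Summing over the levels proves the first claim.

For the second claim, split the queries of a successful search in two. Some are spent on moves of $g$ that fail. Whatever happens in such a move, a later move succeeds with probability at most $p(g)$. These queries therefore contribute at most $t(g)p(g)$ to $D(g)$.

The others are spent on the successful move. If $x_j$ is the $j$-th heavy move and is reached with probability $r_j$, they contribute
$$\sum_jr_j\Big(p(x_j)+\sum_h\mu_{x_j}(h)D(h)\Big).$$
Since $\sum_jr_jp(x_j)=p(g)$, induction on the number $\ell$ of levels below $g$ gives $D(g)\le\ell(\tau+1)p(g)$. Neither argument requires that all heavy moves of $g$ are used. ∎

We now choose targets and thresholds. Put
$$\beta=\frac\eta6,\qquad L=\ln\frac3\delta,\qquad\sigma=\frac{\beta}{k(2q+1)^2L},\qquad\lambda=\frac{\beta\sigma}{10k^2},$$
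so that $Q=\lceil L/\lambda\rceil$.

Consider a classical player who starts at $g$ and queries only below $g$. She earns $(1-\lambda)^T$ if after $T$ queries she has verified a line from $g$ into $\mathcal W$, and nothing if she never does. Let $v(g)$ be her best expected earning. Then $v=1$ on $\mathcal W$, and
$$v(0)\le\mathrm{win}_C(Q)+\delta/3.\tag2$$

Let $u(g)$ be the maximum of $\delta/3$ and the values of $v$ on the line from $0$ to $g$, endpoints included. For $a\in(0,1]$ we use
$$A_a=\{g:v(g)\ge a\},\qquad\varepsilon(g)=\sigma u(g)/a .$$

**Lemma 7.** *With these choices, $a\,p(g)\le(1+\beta)v(g)$ for every position $g$.*

*Proof.* We use induction from the leaves. The claim is clear for $g\in A_a$, so let $g\notin A_a$. Put $\tau=4k/\sigma$. By the induction hypothesis and Lemma 6, $t(h)\le\tau$ for all $h$ strictly below $g$.

Let $p_j$ be the success probability of the search that uses the first $j$ heavy moves of $g$. We show $ap_j\le(1+\beta)v(g)$ by a second induction, starting from $p_0=0$.

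A player may query $x_j$ and then continue optimally, so $v(g)\ge(1-\lambda)\sum_h\mu_{x_j}(h)v(h)$. The two induction hypotheses now give the crude bound
$$ap_j\le ap_{j-1}+ap(x_j)\le(1+\beta)\Big(1+\frac1{1-\lambda}\Big)v(g)\le4v(g).$$
By Lemma 6 this search makes at most $\tau$ queries on average, so the second claim of that lemma applies to it.

When the search succeeds, it stands at a position $h$ with $v(h)\ge a$, below which nothing has been queried. Continuing optimally from $h$, and using $(1-\lambda)^T\ge1-\lambda T$, we get
$$v(g)\ge ap_j\big(1-\lambda k(\tau+1)\big)\ge ap_j(1-\beta/2).$$
Hence $ap_j\le(1+\beta)v(g)$. ∎

### 3.2 The quantum player

It is convenient to strengthen the quantum player. A **line query** is any unitary that commutes with every $P_x$, and whose action on the range of $P_x$ depends only on the values of $H$ at $x$ and at the moves preceding $x$. Ordinary queries are line queries.

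Over all players with $q$ line queries who output a position $g$, define
$$W(a)=\sup\Pr[g\text{ is consistent and }g\in A_a],\qquad\bar u=\sup\mathbb E\big[u(g)1_{g\text{ consistent}}\big].$$
Private randomness does not change these suprema.

**Lemma 8.** *For $u(0)<a\le1$ we have $a\,W(a)\le(1+\beta)v(0)+\beta\bar u/L$.*

*Proof.* Call a move $x$ of $g$ *eligible* if it is light and $u(g)<a$. Then $p(x)<\sigma<1$. Call it *marked* if it is eligible and $E_x$ holds.

Suppose the output is consistent and lies in $A_a$, but $E_0$ fails. Follow its line up to the first position in $A_a$. At some step $E_g$ fails while $E_x$ holds for the move $x$ played at $g$. This $x$ is a marked move of a consistent position. Let $F_i$ be the event that the output line contains such a move at level $i$.

Fix $i$, and sample $H$ as follows. For each eligible move $x$ of level $i$, draw one block conditioned on $E_x$ failing. Then, independently with probability $p(x)$, replace it by a block conditioned on $E_x$. Sample the rest of $H$ as usual.

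Let $H'$ be $H$ with the replacements undone for the moves of consistent positions. Given $H'$, each eligible move $x$ of a consistent position $g$ of level $i$ is marked with probability $p(x)<\sigma u(g)/a$.

Whether $g$ is consistent depends only on the book along the line to $g$. Hence, once all blocks and replacements are fixed, a line query to $H'$ is a line query to the part of $H$ above level $i$. So the following is a player in the definition of $\bar u$: sample the blocks and replacements privately, run on $H'$ until query $\tau$, measure the queried move, and output the level-$i$ position on its line (or $0$ if there is none).

It follows that in the run on $H'$, query $\tau$ has expected weight at most $\sigma\bar u/a$ on the blocks of marked level-$i$ moves of consistent positions. The same bound holds for the final output. Moreover, the queries to $H$ and $H'$ differ only on these blocks.

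By (1) and the triangle inequality in $L^2$,
$$\sqrt{\Pr[F_i]}\le(2q+1)\sqrt{\sigma\bar u/a}.$$
Summing over the levels gives $W(a)\le p(0)+k(2q+1)^2\sigma\bar u/a$. Now apply Lemma 7. ∎

*Proof of Theorem 4.* By (2), $u(0)\le\mathrm{win}_C(Q)+\delta/3$. It thus suffices to show $\mathrm{win}_Q(q)\le(1+\eta)u(0)$, and we may assume $u(0)<1$.

Let $M$ be the supremum of $aW(a)$ over $u(0)<a\le1$. If a consistent $g$ has $u(g)\ge a>u(0)$, then its line contains a consistent position in $A_a$, which the player could output instead. Therefore
$$\bar u\le u(0)+\int_{u(0)}^1W(a)\,da\le u(0)+ML .$$
Since $L\ge1$, Lemma 8 gives $M\le(1+2\beta)u(0)+\beta M$. Finally $\mathcal W\subseteq A_1$, so
$$\mathrm{win}_Q(q)\le W(1)\le M\le\frac{1+2\beta}{1-\beta}\,u(0)\le(1+\eta)u(0).\qquad∎$$

## 4 Games with additive scores

The proof above uses that different lines meet independent parts of the book. This fails if the opponent cannot tell lines apart, because information is hidden or because they transpose into the same position. We now let plans share situations in any way.

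**Definition 9.** An **additive game** consists of an imperfect opponent, a finite set of **plans** $z$, and numbers $c_z(x,y)\ge0$. The **score** of $z$ is
$$\sum_{x\in\mathcal X}c_z(x,H(x)).$$
Let $\mathrm{val}_Q(q)$ and $\mathrm{val}_C(Q)$ be the best expected score of the plan output by a quantum or classical player. A **counting game** is an additive game with all $c_z(x,y)\in\{0,1\}$.

For example, take any finite game with hidden information and dice in which $O$ moves once. Suppose $X$ makes her queries before the match, and the dice are rolled afresh. Her winning probability is then an additive score: $c_z(x,y)$ is the probability that, under plan $z$, the opponent faces $x$ and the reply $y$ loses.

**Theorem 10.** *There is an absolute constant $C$ such that, for every additive game and every $q\ge1$,*
$$\mathrm{val}_Q(q)\le C\log^2(2q)\cdot\mathrm{val}_C(q^2).$$
*For counting games, $\mathrm{val}_Q(q)\le C\log(2q)\cdot\mathrm{val}_C(q^2)$.*

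**Remark 11.** The exponent in $q^2$ cannot be lowered. Take $N$ situations, each answered wrongly with probability $1/N$, and let a plan pick one of them. Grover's algorithm scores $\Omega(1)$ with $O(\sqrt N)$ queries, while $\mathrm{val}_C(Q)\le(Q+1)/N$.

### 4.1 The rank of a counting game

Fix a counting game. A *pair* is a situation with a reply, $s=(x,y)$, and its *mass* is $\mu(s)=\mu_x(y)$. A *pattern* $S$ is a set of pairs with distinct situations. We write $\operatorname{dom}S$ for its situations and $\mu(S)=\prod_{s\in S}\mu(s)$.

Let $B_z$ be the set of pairs with $c_z(x,y)=1$. A pattern is *feasible* if it is contained in some $B_z$. A *state* $(T,U)$ is a feasible pattern $T$ together with a set $U\supseteq\operatorname{dom}T$ of used situations.

Fix an integer $n$ with $1\le n\le q^2$, and put $b=\lfloor q^2/n\rfloor$ and $\theta=1/216$.

A *list* for $(T,U)$ is a sequence $x_1,\dots,x_m$ of distinct situations outside $U$. Given a list, each pair $s=(x_i,y)$ for which $T+s$ is feasible has the *successor*
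$$\big(T+s,\;U\cup\{x_1,\dots,x_i\}\big).$$

**Definition 12.** Let $\mathcal K_0$ be the set of all states. A state lies in $\mathcal K_{j+1}$ if it has a list of length at most $b$ in which the pairs with successor in $\mathcal K_j$ have total mass at least $\theta$. The **rank** $\rho(T,U)$ is the largest $j$ with $(T,U)\in\mathcal K_j$. We write $\rho_0=\rho(\emptyset,\emptyset)$.

The rank is finite, because $U$ grows in each step. Induction on $j$ shows that $\mathcal K_{j+1}\subseteq\mathcal K_j$. It also shows that $\mathcal K_j$ is closed under shrinking $T$ and $U$, since the same list still works. In particular, a successor never has larger rank.

**Lemma 13.** *If $\rho_0\ge n$, then $\mathrm{val}_C(q^2)>n/217$.*

*Proof.* The player starts at $(\emptyset,\emptyset)\in\mathcal K_n$ and performs $n$ stages. At a state in $\mathcal K_{j+1}$ she takes a list as in Definition 12, and calls a pair *good* if its successor is in $\mathcal K_j$. She cuts the list at the first entry where the total mass of good pairs reaches $\theta$.

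She then queries the list in order. On seeing a good pair she moves to its successor. If she sees none, she pretends to have seen a good pair at the last entry, which has one by the choice of the cut, and moves to that successor.

All queried situations lie in $U$, so each stage meets fresh replies. Each stage therefore finds a genuine good pair with probability at least $1-e^{-\theta}>1/217$. In total she makes at most $nb\le q^2$ queries.

Her final pattern lies in some $B_z$, and she outputs this $z$. Every genuine pair scores a point, and the pretended ones cost nothing. ∎

### 4.2 Small rank limits the quantum player

**Proposition 14.** *Suppose every $B_z$ has total mass at most $n$. Then the score $N$ of any quantum player with $q$ queries satisfies*
$$\mathbb E\,(1+1/e)^N\le6e^{2n}(72q^2)^{\rho_0}.$$

We will plant a pattern in the book one pair at a time. A pair that lowers the rank may cost a factor of order $q^2$, but this happens at most $\rho_0$ times. The pairs that preserve the rank have so little mass that they cost nothing.

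*Proof.* Fix a book $G$. Write $G^T$ for $G$ overwritten by the pattern $T$, and $R^T_t$ and $O_T$ for the corresponding operators. Let $\Pi^T$ be the sum of the $\Pi_z$ with $T\subseteq B_z$, which is zero if $T$ is infeasible. For patterns $T,S$ with disjoint domains, put
$$f(t,\varphi,T,S)=e^{-(|S|+n)(q-t)/q}\,\big\|\Pi^{T\cup S}R_t^{T\cup S}\varphi\big\|^2 .$$
For a state $(T,U)$, put
$$Z(T,U)=\sup_{0\le t\le q,\ \|\varphi\|=1}\ \sum_{S:\ \operatorname{dom}S\cap U=\emptyset}\mu(S)f(t,\varphi,T,S).$$
We claim that
$$Z(T,U)\le6e^n(72q^2)^{\rho(T,U)}.\tag3$$

This suffices. If $G$ is a random book, then $G^S$ is distributed as $H$ conditioned on containing $S$. Hence
$$\mathbb E_G\sum_S\mu(S)f(0,\psi_0,\emptyset,S)=e^{-n}\,\mathbb E\sum_{S\subseteq H\cap B_z}e^{-|S|}=e^{-n}\,\mathbb E\,(1+1/e)^N .$$

We prove (3) by induction on $|\mathcal X\setminus U|$. Fix $t$ and a unit vector $\varphi$, and abbreviate $f(S)=f(t,\varphi,T,S)$. Let $\varphi_\tau$ be the states of the run on $G^T$, as in (1). Define
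$$a(x)=q\sum_{\tau>t}e^{-n(\tau-t)/q}\,\|P_x\varphi_\tau\|^2,\qquad\text{so that}\qquad\sum_xa(x)\le\frac{q^2}n .$$

*Planting a pair at once.* By the definition of $f$, every $s\in S$ satisfies
$$f(S)\le f(t,\varphi,T+s,S-s).\tag4$$

*Planting a pair when it is queried.* For $s=(x,y)$, let $\chi_{\tau,s}=A_\tau(O_{T+s}-O_T)\varphi_\tau$. This vector does not depend on the rest of $S$, and $\|\chi_{\tau,s}\|^2\le4\|P_x\varphi_\tau\|^2$. By (1),
$$R_t^{T\cup S}\varphi=R_t^T\varphi+\sum_{s\in S}\sum_{\tau>t}R_\tau^{T\cup S}\chi_{\tau,s}.$$
The weights $q^{-1}e^{-|S|(\tau-t)/q}$ sum to at most $1$ over all $s\in S$ and $\tau>t$. Apply $\Pi^{T\cup S}$, and use Cauchy–Schwarz with these weights on the double sum. This gives
$$f(S)\le2\big\|\Pi^{T\cup S}R_t^T\varphi\big\|^2+8\sum_{s=(x,y)\in S}a(x)\,g_s(S-s),\tag5$$
where
$$g_s(S')=\frac q{4a(x)}\sum_{\tau>t}e^{-n(\tau-t)/q}f(\tau,\chi_{\tau,s},T+s,S'),$$
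and $g_s=0$ if $a(x)=0$. Since $f$ is quadratic in its vector argument, every state $(T+s,U')$ satisfies
$$\sum_{S':\ \operatorname{dom}S'\cap U'=\emptyset}\mu(S')g_s(S')\le Z(T+s,U').\tag6$$

*Choosing between the two.* Form a random list $x_1,\dots,x_m$ by including each $x\notin U$ independently with probability $1-e^{-a(x)}$, in a fixed order. Then $\mathbb E[m]\le q^2/n\le2b$.

Let $S$ avoid $U$. For $s=(x,y)\in S$, let $\pi_S(s)$ be the probability that $x$ is the first entry of the list that lies in $\operatorname{dom}S$. Put $\alpha=\sum_{x\in\operatorname{dom}S}a(x)$.

- If $\alpha\ge1$, then $\sum_s\pi_S(s)=1-e^{-\alpha}\ge1/2$, and we use (4).
- If $\alpha<1$, then $\pi_S(s)\ge(1-e^{-a(x)})e^{-(\alpha-a(x))}\ge a(x)/e$, and we use (5).

Since $8e<22$, in both cases
$$f(S)\le2\big\|\Pi^{T\cup S}R_t^T\varphi\big\|^2+\sum_{s\in S}\pi_S(s)\Big(2f(t,\varphi,T+s,S-s)+22\,g_s(S-s)\Big).$$

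*Summing over $S$.* Multiply by $\mu(S)$ and sum. The first term contributes at most $2\max_z\sum_{S\subseteq B_z}\mu(S)\le2e^n$.

For the second term, note that $s=(x_i,y)\in S$ comes first in the list exactly when $S-s$ avoids $x_1,\dots,x_i$. So (6) and the definition of $Z$ give
$$\sum_S\mu(S)f(S)\le2e^n+24\;\mathbb E\sum_{i,y}\mu_{x_i}(y)\,Z\big(T+(x_i,y),\,U\cup\{x_1,\dots,x_i\}\big),$$
where infeasible terms are zero.

Let $r=\rho(T,U)$, and cut the list into at most $1+m/b$ consecutive pieces of length at most $b$. In each piece, the pairs whose successor has rank $r$ have mass less than $\theta$. Otherwise the piece, taken as a list of its own, would put $(T,U)$ in $\mathcal K_{r+1}$, because dropping the earlier pieces only shrinks the successors.

The pairs that preserve the rank thus have expected mass at most $3\theta$. The others have successors of rank at most $r-1$, and expected mass at most $\mathbb E[m]\le q^2$. Writing $K=6e^n(72q^2)^r$, the induction hypothesis yields
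$$\sum_S\mu(S)f(S)\le\frac K3+24\Big(3\theta K+q^2\,\frac K{72q^2}\Big)=K .$$
This also covers the base case $U=\mathcal X$, where the list is empty. ∎

### 4.3 Arbitrary scores

Very small and very large terms are handled by a first-order estimate, proved in Appendix A.

**Lemma 15.** *In an additive game, let $m_x=\mathbb E\max_zc_z(x,H(x))$, and let $m^*$ be the largest sum of at most $q^2$ of the $m_x$. Then $\mathrm{val}_Q(q)\le2\,\mathrm{val}_C(0)+8m^*$.*

*Proof of Theorem 10.* First consider a counting game with $\mathrm{val}_C(q^2)\le\ell$, where $\ell$ is a positive integer. We claim that
$$\mathrm{val}_Q(q)=O(\ell\log2q).\tag7$$
Put $n=217\ell$. If $n>q^2$, this follows from Lemma 15, as $m^*\le q^2$. Otherwise Lemma 13 gives $\rho_0<n$. The mass of $B_z$ is the expected score of $z$, which is at most $\ell$. Proposition 14 and Jensen's inequality now give (7).

For a general game let $V=\mathrm{val}_C(q^2)$. If $V=0$, all scores vanish almost surely, so assume $V>0$. Put $J=\lceil2\log_2q\rceil$, and split the numbers $c_z(x,y)$ by size. Each part is an additive game of classical value at most $V$, and $\mathrm{val}_Q(q)$ is at most the sum of the quantum values of the parts.

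*Terms at most $V2^{-J}$.* Here $m^*\le V$, so this part has quantum value at most $10V$.

*Terms above $2V$.* Let a classical player query the situations that attain $m^*$, and pick the plan with the largest single term. That term has expectation at most $V$, so it is nonzero with probability at most $1/2$. Thus for each queried $x$, the other situations offer no nonzero term with probability at least $1/2$, independently of $H(x)$. Hence $m^*/2\le V$, and this part has quantum value at most $18V$.

*Terms in $(V2^{-j},V2^{1-j}]$, for $0\le j\le J$.* Counting these terms gives a counting game of classical value at most $2^j$. By (7), this part has quantum value $O(V\log2q)$.

There are $O(\log2q)$ parts, and in a counting game only one of them is nonzero. ∎

## 5 Applications: Fiat–Shamir and random optimization

A public-coin proof is a game in which the prover plays against a verifier who moves at random. Consider one with $k$ challenges and finite message spaces, whose final decision does not use the random oracle. In its Fiat–Shamir transform, let each challenge be the hash of the statement and the whole transcript so far. The proof is the full transcript.

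Let $\epsilon_Q(q)$ and $\epsilon_C(Q)$ be the best probability that a quantum or classical prover outputs a false statement with an accepted proof. The provers are limited only in their number of queries.

**Corollary 16.** *For every such protocol and every $\delta\in(0,1]$,*
$$\epsilon_Q(q)\le2\,\epsilon_C\big(\lceil360\,k^3(2q+1)^2\ln^2(3/\delta)\rceil\big)+\delta .$$

*Proof.* The partial transcripts form an injective game, in which the first move includes the statement. The hash function is the book; its values on other inputs are irrelevant and can be sampled privately. A position after the last challenge is winning if the statement is false and some final message is accepted. Apply Theorem 4 with $\eta=1$. ∎

Suppose $k$ is polynomial and the error is negligible against all classical provers with polynomially many queries. Then it is also negligible against all quantum provers with polynomially many queries. Neither salting nor round-by-round soundness is needed. Unlike the reduction of [DFM20], ours is not computationally efficient, so it does not cover computationally sound arguments.

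For the second application, let $\mathcal C\subseteq\Sigma^m$ be any code. Let an oracle accept each pair $(i,a)\in[m]\times\Sigma$ independently with probability $\epsilon$. The task is to find a codeword $z$ with many accepted pairs $(i,z_i)$. This is the kind of problem treated in [YZ24, JSW+25].

It is a counting game. By Theorem 10, no choice of code or decoder lets $q$ quantum queries beat $q^2$ classical ones by more than a factor $O(\log2q)$ in expected score. The rank also gives explicit bounds, for example for Reed–Solomon codes over arbitrarily large fields.

**Corollary 17.** *If any $d\ge1$ coordinates determine a codeword of $\mathcal C$, then $\mathrm{val}_Q(q)=O((d+\epsilon m)\log2q)$.*

*Proof.* Take $n=d+\lceil\epsilon m\rceil$. If $n>q^2$, use Lemma 15. Otherwise perform $\rho_0$ stages as in Lemma 13, always moving to a good pair at the last entry of the cut list. After $d$ stages the codeword $z$ is determined. Each later stage uses up mass at least $\theta$ of $B_z$, whose total mass is $\epsilon m$. Hence $\rho_0\le d+216\,\epsilon m$, and Proposition 14 applies. ∎

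## 6 Conclusion and outlook

When the opponent's replies are independent, quantum queries give a quadratic advantage in finding a winning line of an injective game, up to the stated overheads, and no more. In additive games, whatever a quantum player gains beyond this is worth at most a polylogarithmic factor in the score.

Two questions remain open. We do not know whether the logarithmic factors in Theorem 10 can be replaced by a constant. Nor do our theorems cover the probability of winning a non-injective game in which the opponent moves several times. By [YZ24], a general simulation for winning conditions that depend on $k$ replies must lose more than a polynomial in $k$. It would be interesting to know whether $O(q^2)$ classical queries always suffice at the cost of a factor $2^{O(k)}$.

## References

[AA14] S. Aaronson, A. Ambainis. The need for structure in quantum speedups. *Theory of Computing* 10, 2014.

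[AK17] A. Ambainis, M. Kokainis. Quantum algorithm for tree size estimation, with applications to backtracking and 2-player games. STOC 2017.

[BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.

[BDST26a] G. Blanc, J. Docter, C. Strassle, L.-Y. Tan. Quantum speedups require structure or depth. arXiv:2608.19158.

[BDST26b] G. Blanc, J. Docter, C. Strassle, L.-Y. Tan. Proof of the Aaronson–Ambainis conjecture: an exposition. arXiv:2611.11626.

[CGLS25] A. Cojocaru, J. Garay, Q. Liu, F. Song. Improved quantum lifting by coherent measure-and-reprogram. arXiv:2509.09896.

[CKT26] A. Cakan, D. Khurana, K. Tomer. Impossibility of PKE from quantum random oracles via a strong Aaronson–Ambainis simulation theorem. arXiv:2612.06198.

[CMS19] A. Chiesa, P. Manohar, N. Spooner. Succinct arguments in the quantum random oracle model. TCC 2019.

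[DFM20] J. Don, S. Fehr, C. Majenz. The measure-and-reprogram technique 2.0: multi-round Fiat–Shamir and more. CRYPTO 2020.

[Git79] J. Gittins. Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B* 41, 1979.

[Gro96] L. Grover. A fast quantum mechanical algorithm for database search. STOC 1996.

[Hol19] J. Holmgren. On round-by-round soundness and state restoration attacks. IACR ePrint 2019/1261.

[JSW+25] S. Jordan, N. Shutty, M. Wootters et al. Optimization by decoded quantum interferometry. *Nature*, 2025.

[KGJ+26] M. Kramer, E. Gil-Fuster, B. Jones, J. Eisert, F. Schreiber. A provable quantum advantage for approximate optimization via decoded quantum interferometry. arXiv:2610.02145.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2, 1988.

[SWS26] D. Scholten, B. Westerbaan, S. Samardjiska. Quantum combinatorial games. arXiv:2607.06550.

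[YZ21] T. Yamakawa, M. Zhandry. Classical vs quantum random oracles. EUROCRYPT 2021.

[YZ24] T. Yamakawa, M. Zhandry. Verifiable quantum advantage without structure. *J. ACM* 71, 2024.

## Appendix A. Omitted proofs

*Proof of Proposition 5.* Use the construction of Section 3.1 with target $\mathcal W$ and the constant threshold $\varepsilon=\delta/(3k(Q+1))$.

If a classical player wins while $E_0$ fails, her line contains a light move $x$ for which $E_x$ holds. At each level, her queries and her output touch at most $Q+1$ blocks. When the block of a light move is first touched, $E_x$ has conditional probability less than $\varepsilon$. Hence $p(0)\ge\mathrm{win}_C(Q)-\delta/3$.

By Lemma 6 and Markov's inequality, the heavy search succeeds within $T_0=\lceil3k/(\varepsilon\delta)\rceil$ queries with probability at least $\mathrm{win}_C(Q)-2\delta/3$.

We use the following result of [AK17]. Let a binary tree of depth $d$ with marked vertices be given by local queries. Suppose depth-first search visits $T'$ vertices before it finds a marked one or exhausts the tree. Then a quantum algorithm decides with bounded error whether a marked vertex exists, using $\sqrt{T'}\,\mathrm{poly}(d)$ queries.

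Take the tree explored by the heavy search, and mark its winning positions. Keep the first $T_0$ heavy moves of each position, arranged in order as the leaves of a balanced binary tree. The resulting tree has depth $d=O(k\log T_0)$, and a local query to it costs $O(1)$ queries to $H$. If the heavy search succeeds within $T_0$ queries, depth-first search visits $O(T_0d)$ vertices.

Descend from the root, each time testing whether the left subtree contains a marked vertex. In every tested subtree, depth-first search also visits $O(T_0d)$ vertices. Reduce the error of each test to $\delta/(3d)$, and abort if the corresponding query bound is exceeded. This finds a winning line with the required probability. Since $T_0=O(k^2Q/\delta^2)$, the number of queries is as claimed. ∎

*Proof of Lemma 15.* Let $\psi(G)$ be the final state on a random book $G$, and put $\Delta_{x,y}=\psi(G^{\{(x,y)\}})-\psi(G)$. The expected score is
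$$\sum_{x,y}\mu_x(y)\,\mathbb E\sum_zc_z(x,y)\,\big\|\Pi_z(\psi(G)+\Delta_{x,y})\big\|^2 .$$
Use $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$. The terms with $\psi(G)$ contribute at most $2\,\mathrm{val}_C(0)$.

By (1), Cauchy–Schwarz and $\|\Delta_{x,y}\|\le2$, we have $\mathbb E\|\Delta_{x,y}\|^2\le4a_x$, where
$$a_x=\mathbb E\min\Big(1,\;q\sum_\tau\|P_x\varphi_\tau\|^2\Big)$$
and the $\varphi_\tau$ are the states of the run on $G$. The terms with $\Delta_{x,y}$ therefore contribute at most $8\sum_xa_xm_x$. Since $0\le a_x\le1$ and $\sum_xa_x\le q^2$, this is at most $8m^*$. ∎
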